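# The School Bus Problem with Release Times: Vehicle Routing with Time Windows of Equal Length

Claude

*Autonomous unpublished manuscript*

**Abstract** In vehicle routing with time windows, every client must be visited during its own time interval, and the goal is to use as few vehicles as possible. We study the case where all windows have the same length, their release times are arbitrary, travel times form a symmetric metric, and vehicles may start and end anywhere. The School Bus Problem is the special case in which the release time of a client is its distance from the school. That case has a constant factor approximation. For arbitrary release times, the best ratio we are aware of is $\mathcal O(\log n)$ for $n$ clients, even on trees.

We give a polynomial time $2^{\mathcal O(\log^* OPT)}$-approximation in general metrics, and a constant factor approximation on trees and in the Manhattan plane. The same bounds hold for the integrality gap of the set-cover formulation, and they allow a limit on the number of clients per vehicle. If the window lengths are positive and differ by a factor of at most $\Lambda$, the ratios grow by a factor $\mathcal O(1+\log\Lambda)$.

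**Keywords** Vehicle routing · Time windows · Approximation algorithm · Set-cover formulation

## 1 Introduction

A delivery or repair service typically promises each client a visit within a time window. Different clients ask for different times, but the length of the window is a standard of service and is the same for everyone. The first planning question is how many vehicles are needed to keep all these promises.

The *School Bus Problem* (SBP) of Bock, Grant, Könemann and Sanità [5] is of this kind. Every child tolerates the same delay, called *regret*, relative to a direct trip to school. The authors of [5] gave a constant factor approximation on trees. They pointed out that the SBP is a special case of vehicle routing with time windows, and that no constant factor was known for either problem in general graphs. Friggstad and Swamy [13] settled the question for the SBP. In this paper we keep the common tolerance of the SBP but let every client choose its own ideal time.

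Formally, we are given a set $V$ of $n$ clients with symmetric travel times $d$ that satisfy the triangle inequality. Several clients may share a location. Each client $v$ has a release time $r_v$, and there is a common window length $R$. A *route* is a sequence of distinct clients with visiting times $t_v$, such that $t_v-t_u\ge d(u,v)$ whenever $v$ follows $u$. It is *feasible* if $r_v\le t_v\le r_v+R$ for all of its clients. The aim is to cover $V$ with the minimum number $OPT$ of feasible routes. We call this the *Vehicle Routing Problem with Equal Windows* (VRP-EW). In the capacitated version, a route may contain at most $Q$ clients.

Vehicles may start and end anywhere. Requiring them to leave a depot $s$ at time $0$ changes nothing, provided that $r_v\ge d(s,v)$ for all $v$. We make no claim about depots that violate this condition. After reversing the direction of travel, the SBP with school $s$ and regret bound $R$ is exactly the case $r_v=d(s,v)$. Hence VRP-EW is NP-hard to approximate within any factor smaller than 2 [13].

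Release times add a real difficulty. In the SBP, the delay of a bus never decreases along its route. It therefore suffices to find few paths of small *total* regret and cut them into pieces. In VRP-EW, a vehicle may fall behind and catch up any number of times. Cutting a path then produces an unbounded number of pieces, and these have to share vehicles. The fleet size depends on where and when the regret is incurred, and not on its total.

### 1.1 Our Results

Let $LP\le OPT$ be the value of the linear relaxation of the set-cover formulation. Put $N_0=1$ and $N_{k+1}=2^{N_k}$, and let $\log^*x$ be the least $k$ with $N_k\ge x$.

Our main result (Theorem 3) is a polynomial time algorithm for VRP-EW in general metrics that uses
$$\mathcal O\big(32^{\log^* LP}\big)\cdot LP$$
vehicles. The ratio is $2^{\mathcal O(\log^* OPT)}$. It grows more slowly than every fixed iterate of $\log n$, and it is a constant whenever $OPT$ is bounded.

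On trees we obtain $\mathcal O(1)\cdot LP$ vehicles. For clients in $\mathbb R^D$ with the maximum norm, we obtain $\mathcal O(D)\cdot LP$ vehicles (Theorem 2). The case $D=2$ is isometric to the Manhattan plane.

All of these bounds extend to the capacitated version. If the window lengths lie in $[R,\Lambda R]$ with $R>0$, they increase by a factor $\mathcal O(1+\log\Lambda)$ (Lemma 1).

Both algorithms split the instance into classes, each of which is close to an SBP instance. A common rounding theorem (Theorem 1) then solves all classes with one shared fleet. We do not obtain a constant factor in general metrics, and that question remains open. We have not optimized any constants.

### 1.2 Related Work

For the SBP on trees, [5] gives a 4-approximation, and a 3-approximation for unlimited capacity. The latter was improved to 2 in [2]. The first constant factor in general metrics [13] has since been reduced to 4 without capacities and 5 with capacities [15]. Asymmetric metrics are treated in [8]. These results concern the case $r_v=d(s,v)$.

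For time windows, most work maximizes the number of clients served by one vehicle [1, 7]. With arbitrary windows, this orienteering problem has no constant factor approximation unless P = NP [16]. With equal windows, Frederickson and Wittman [11] give a $(6+\varepsilon)$-approximation. Using it in the greedy set cover algorithm gives $\mathcal O(\log n)$ for VRP-EW, which to our knowledge was the best known ratio. The same authors study VRP-EW itself in [12], and obtain a solution with six vehicles on a tree under the promise that one vehicle suffices.

We use several known ideas. Shifting a route in time is taken from [11]. The regret distance and the use of red edges and witnesses to make a fractional solution acyclic come from [13], which builds on [4]. Unlike [13], we must bound all costs locally in space and time. The recursion in Lemma 7 is a deterministic adaptation of the algorithms for the interior point problem in differential privacy [3, 6], and is related to deterministic coin tossing [9].

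## 2 Preliminaries

We use Dilworth's theorem [10]: the minimum number of chains covering a finite partial order equals the maximum size of an antichain. Both can be found by bipartite matching [14]. This solves the uncapacitated problem for $R=0$, so we scale the instance to have $R=1$. By the triangle inequality, deleting clients from a route leaves a route.

**Proposition 1** *Suppose that a route satisfies $a\le t_v-r_v<a+k$ for all its clients, where $k$ is a positive integer. Then its clients can be covered by $k$ feasible routes.*

*Proof* Group the clients by $j=\lfloor t_v-r_v-a\rfloor$, and subtract $a+j$ from the visiting times of group $j$. □

Let $\mathcal R$ be the family of client sets of feasible routes. We write $LP$ for the value of
$$\min\Big\{\sum_{S\in\mathcal R}x_S\ :\ \sum_{S\ni v}x_S\ge1\ \ \forall v\in V,\quad x\ge0\Big\}.$$
The same definition applies with capacities and with unequal windows. The next lemma disposes of both. Its capacity part is the argument of [5, Lemma 1].

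**Lemma 1** *Suppose that an algorithm solves uncapacitated VRP-EW on all client sets in a given metric with at most $\rho(LP)\cdot LP$ routes, where $\rho$ is nondecreasing. Then instances in that metric with capacity $Q$ and window lengths in $[R,\Lambda R]$, $R>0$, can be solved with at most $\big(2(1+\log_2\Lambda)\rho(2LP)+1\big)\cdot LP$ routes.*

*Proof* Ignore the capacity. Form at most $1+\log_2\Lambda$ groups, where group $i$ has the windows of length in $[2^iR,2^{i+1}R)$. Shorten these windows to length $2^iR$, keeping their release times. By Proposition 1, the relaxation of each group has value at most $2LP$. Solve the groups separately, and cut the routes into parts of at most $Q$ clients. The cutting adds at most $n/Q\le LP$ routes. □

From now on, the capacity is unlimited and all windows have length 1. We need a fractional solution in a convenient form.

**Lemma 2** *In polynomial time one can find an integer $M\geq 1$ and a multiset $\mathcal P$ of feasible routes such that every client lies on exactly $M$ routes and $\kappa:=|\mathcal P|/M\le21\,LP$.*

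*Proof* Let $M=\lceil\log_2n\rceil+1$. We add routes one at a time. A client that has been covered $m<M$ times has weight $2^{M-m}$, and a client that has been covered $M$ times is deleted. By averaging, some feasible route contains a $1/LP$ fraction of the total weight.

The algorithm of [11, Theorem 4.1] finds, in polynomial time, a feasible route with at least $1/(6+\varepsilon)$ times the maximum number of clients. Our weights are integers of size $\mathcal O(n)$, so we can simulate them by copies of clients. Thus we find a route with a $1/(7LP)$ fraction of the weight. Adding it multiplies the total weight by at most $1-1/(14LP)$. No client remains after at most $14LP\ln(n2^M)+1\le21M\cdot LP$ steps. □

We call a function $g:V\to\mathbb R$ a *front* if $|g(u)-g(v)|\le d(u,v)$ for all $u,v$. The distance from a school is an example.

**Proposition 2**

(i) *For every front $g$, the quantity $t_v-g(v)$ is nondecreasing along every route.*

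(ii) *Let $U\subseteq V$ be nonempty, and let $\tau:U\to\mathbb R$ satisfy $|\tau(u)-\tau(v)|\le d(u,v)+2\theta$ for all $u,v\in U$. Then some front $g$ has $|\tau(v)-g(v)|\le\theta$ for all $v\in U$.*

*Proof* Part (i) follows from $t_v-t_u\ge d(u,v)\ge g(v)-g(u)$. For (ii), take $g(x)=\min_{u\in U}(\tau(u)+\theta+d(u,x))$. □

The *slab* of a front $g$ is
$$X(g,\theta)=\{v:|r_v-g(v)|\le\theta\},\qquad X(g)=X(g,1).$$
Since translates of a front are fronts, $X(g,\theta)$ is covered by $\lceil\theta\rceil$ slabs of the form $X(g')$.

For an integer $\beta\ge1$, a *$\beta$-layout* consists of the following:

- a partition of $V$ into *classes*, with a front $h_A$ for each class $A$ such that $A\subseteq X(h_A,\beta)$;
- an integer $M\geq 1$ and a multiset of feasible routes, called *strands*, such that each strand lies within one class and each client lies on at least $M$ strands.

The *congestion* of the layout is the least $K$ such that, for every front $g$, at most $MK$ strands contain a client of $X(g)$. For the SBP, Lemma 2 gives a layout with a single class and congestion at most $\kappa$.

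## 3 From Layouts to Routes

**Theorem 1** *Given a $\beta$-layout of congestion $K$, one can compute in polynomial time a feasible solution with $\mathcal O(\beta^2K)$ routes.*

The bound depends on neither the number of classes nor the total number of strands. The proof rests on two observations:

- Within a class, delay behaves like regret in the SBP. This lets us round the strands to a few paths, provided that a vehicle may move back in time by a small *credit* at each client.
- Credits can be removed at a cost proportional to the largest amount of credit in one slab, however large their total is.

Write $h(v)=h_A(v)$ for $v\in A$. For $u,v$ in the same class, the *regret* of the step from $u$ to $v$ is
$$w(u,v)=d(u,v)+h(u)-h(v).$$
It lies in $[0,2d(u,v)]$ and satisfies the triangle inequality. On a strand, $t_v-h(v)$ stays in $[-\beta,\beta+1]$. Hence the total regret of a strand is at most $2\beta+1\le3\beta$.

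For the rest of this section we divide all distances and times by $3\beta$, so that *every strand has regret at most 1*. In these units, let
$$Z(g,\theta)=\{v:|h(v)-g(v)|\le\theta\},\qquad L=4\beta K.$$
In the original units, $Z(g,1)$ is contained in $X(g,4\beta)$. Therefore, for every front $g$,
$$\text{at most }\lceil\theta\rceil ML\text{ strands meet }Z(g,\theta).\tag{1}$$
The *load* of a function $y:V\to\mathbb R_+$ is $\|y\|=\max_g y(Z(g,1))$. Note that $y(Z(g,\theta))\le\lceil\theta\rceil\,\|y\|$.

When a front $g$ is fixed, we write $\zeta=h-g$. For $u,v$ in the same class,
$$\zeta(u)-\zeta(v)\le w(u,v)\le2d(u,v).\tag{2}$$

### 3.1 Making the Strands Acyclic

**Lemma 3** *In polynomial time one can find a set $W\subseteq V$ of witnesses, a forest $F$ on $V$, and for each strand $P$ a subsequence $P'$ consisting of witnesses, such that:*

(i) *$h$ strictly increases along each $P'$, and each witness lies on at least $M/2$ of the sequences $P'$;*

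(ii) *each component of $F$ lies within a class and contains exactly one witness, and each edge of $F$ has length at most 1;*

(iii) *if $\ell(v)$ is the total length of the edges of $F$ at $v$, then $\|\ell\|\le128L$.*

*Proof* An edge of a strand is *red* if it lies on a subpath that runs from some $u$ to a later $v$ with $h(u)\ge h(v)$. The length of such a subpath is at most its regret, so red edges have length at most 1. A minimal family of such subpaths that covers the red edges uses every edge at most twice. Hence the red edges of one strand have total length at most 2. Let $H$ be the undirected multigraph formed by the red edges of all strands.

Choose an inclusion-wise minimal set $W$ such that
$$|\delta_H(S)|\ge M/2\quad\text{for all nonempty }S\subseteq V\setminus W.\tag{3}$$
We find it by starting with $W=V$ and deleting clients, testing (3) with minimum cuts.

By minimality, each $v\in W$ has a set $S_v$ with $S_v\cap W=\{v\}$ and $|\delta_H(S_v)|<M/2$. So at least $M/2$ strands through $v$ have no red edge leaving $S_v$. We keep $v$ in $P'$ for exactly these strands $P$. Suppose that $u$ precedes $v$ on some $P'$ and $h(u)\ge h(v)$. Then the subpath of $P$ from $u$ to $v$ is red and leaves $S_u$, a contradiction. This proves (i).

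By (3), contracting $W$ to one vertex makes $H$ connected. Let $F$ be the edge set of a minimum spanning tree of the contracted graph. Then (ii) holds.

For (iii), fix a front $g$. Let $E$ be the multiset of red edges of the strands that meet $Z(g,4)$. By (1), its total length is at most $8ML$. For $\theta$ uniform in $[3,4]$, inequality (2) shows that an edge $e$ leaves $Z(g,\theta)$ with probability at most $2d(e)$. Only edges of $E$ can do so. We can therefore fix $\theta\in[3,4]$ such that $U=Z(g,\theta)$ has $|\delta_H(U)|\le16ML$.

For $\varrho\in[0,1)$, consider the components of the graph on $U$ formed by the edges of $H[U]$ of length at most $\varrho$. Let $k_\varrho$ be the number of components without a witness. Each of them is left by at least $M/2$ edges of $H$. These edges either leave $U$, or belong to $E$ and are longer than $\varrho$. Thus
$$k_\varrho\le\frac2M\Big(16ML+2\,|\{e\in E:d(e)>\varrho\}|\Big).$$
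Since $F$ is a minimum spanning tree, its edges longer than $\varrho$ remain acyclic when we contract $W$ and all edges of $H$ of length at most $\varrho$. In particular, they remain acyclic when we contract only the components above and merge those that contain witnesses. So at most $k_\varrho$ edges of $F[U]$ are longer than $\varrho$. Integrating over $\varrho$ gives $d(F[U])\le64L$.

By (2), every edge of $F$ with an end in $Z(g,1)$ lies inside $Z(g,3)\subseteq U$. Hence $\ell(Z(g,1))\le128L$. □

### 3.2 Covering the Witnesses with Credits

**Lemma 4** *In polynomial time one can find times $a_v\in[h(v),h(v)+1]$ and credits $y_v\in[0,1]$ for $v\in W$, and a partition of $W$ into at most $128L$ sequences, with the following properties. Putting $y=0$ outside $W$, we have $\|y\|\le112L$. Whenever $v$ directly follows $u$ in a sequence,*
$$a_u-y_u+d(u,v)\le a_v.\tag{4}$$

*Proof* Give each sequence $P'$ of Lemma 3 weight $2/M$. Every witness is then covered with weight at least 1, and every $P'$ has regret at most 1. For each arc $e=(u,v)$ used by these sequences, let $f_e$ be the total weight on it. These arcs form an acyclic digraph on $W$. Consider the linear program
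$$\begin{aligned}\min\quad&\sum_e w(e)x_e+\sum_v s_v\\ \text{s.t.}\quad&x(\delta^-(v))+s_v=\tau_v=x(\delta^+(v))+o_v&&\forall v\in W\\ &\tau_v\ge1,\quad s_v\ge0,\quad o_v\ge0&&\forall v\in W\\ &0\le x_e\le2f_e&&\forall e.\end{aligned}$$
It is feasible, as $x=0$ is allowed. Its dual maximizes $\sum_v(p_v-q_v)-2\sum_ef_ez_e$ subject to
$$0\le q_v\le p_v\le1,\qquad z_e\ge0,\qquad p_v-q_u\le w(e)+z_e\quad\text{for }e=(u,v).$$
Take optimal solutions of both, and put $y_v=p_v-q_v$ and $a_v=h(v)+p_v$. Complementary slackness gives
$$\begin{gathered}x_e>0\Rightarrow p_v-q_u=w(e)+z_e,\qquad z_e>0\Rightarrow x_e=2f_e,\\ s_v>0\Rightarrow p_v=1,\qquad o_v>0\Rightarrow q_v=0,\qquad y_v>0\Rightarrow\tau_v=1.\end{gathered}$$
Decompose the primal solution into weighted paths, which we call *runs*. The runs starting at, passing through, and ending at $v$ have total weights $s_v$, $\tau_v$ and $o_v$, respectively.

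*Local bounds.* Fix a front $g$. Let $\bar\zeta$ be $\zeta$ truncated to $[-2,2]$, and let $\chi=\min\{1,2-|\bar\zeta|\}$. Thus $\chi=1$ on $Z(g,1)$ and $\chi=0$ outside $Z(g,2)$. Define
$$\bar y=\sum_v\chi(v)y_v,\qquad\bar s=\sum_v\chi(v)s_v,$$
$$\bar z=\sum_{e=(u,v)}f_e\chi(v)z_e,\qquad\Delta=\sum_{e=(u,v)}f_e|\chi(u)-\chi(v)|.$$
By (2), the decreases of $\bar\zeta$ along a sequence $P'$ sum to at most 1. Its increases therefore sum to at most 5, and the total variation of $\chi$ along $P'$ is at most 6. By (1), the sequences that meet $Z(g,2)$ have total weight at most $4L$. Hence $\Delta\le24L$.

Every path $v_1,\dots,v_k$ satisfies the identity
$$\sum_{i}\chi(v_i)y_{v_i}=\chi(v_1)p_{v_1}-\chi(v_k)q_{v_k}+\sum_{(u,v)}\Big(\chi(v)(p_v-q_u)+(\chi(v)-\chi(u))q_u\Big),\tag{5}$$
where the last sum runs over its arcs.

First sum (5) over the weighted sequences $P'$ and use dual feasibility. The first term and the regrets contribute at most 2 for each sequence that meets $Z(g,2)$, and nothing for the others. This gives
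$$\bar y\le8L+\bar z+\Delta\le\bar z+32L.$$
Next sum (5) over the weighted runs. Complementary slackness, $w\ge0$ and $x\le2f$ give
$$\bar y\ge\bar s+2\bar z-2\Delta\ge\bar s+2\bar z-48L.$$
Consequently $\bar s+\bar z\le80L$ and $\bar y\le112L$. As $g$ was arbitrary, $\|y\|\le112L$.

For a run that meets $Z(g,1)$, the initial value of $\chi$ plus its total variation is at least 1. So, for every front $g$,
$$\text{the runs that meet }Z(g,1)\text{ have total weight at most }\bar s+2\Delta\le128L.\tag{6}$$

*The partition.* For witnesses $u,v$, possibly in different classes, write $u\to v$ if $h(u)<h(v)$ and (4) holds. Every arc of a run has this property, since $w(u,v)\le p_v-q_u$. If $u\to v\to v'$ and $y_v=0$, then $u\to v'$. A witness with $\tau_v>1$ has $y_v=0$, so we may delete it from runs of total weight $\tau_v-1$, splitting a run into two copies if necessary. Afterwards, every witness has weight exactly 1, the runs still follow the relation $\to$, and (6) still holds.

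Compute a maximum matching in the bipartite graph that has two copies of $W$ and an edge for each pair $u\to v$. Let $\nu$ be its size. Since $\to$ is acyclic, the matching partitions $W$ into $|W|-\nu$ sequences that satisfy (4).

By König's theorem, there are sets $S,T\subseteq W$ with $|S|+|T|=2|W|-\nu$ such that no pair $u\to v$ has $u\in S$ and $v\in T$. The number of sequences is therefore
$$\sum_{v\in W}\big(\mathbf 1_S(v)+\mathbf 1_T(v)-1\big).$$
We evaluate this sum run by run. Each step $u\to v$ has $\mathbf 1_S(u)+\mathbf 1_T(v)\le1$, so the sum over one run is at most 1. It is at most 0 if the run avoids $S\cap T$. Hence the number of sequences is at most the weight of the runs that meet $S\cap T$.

If $u,v\in S\cap T$ and $h(u)<h(v)$, then (4) fails, so $h(v)-h(u)<d(u,v)+1$. By Proposition 2(ii), $S\cap T$ is contained in some $Z(g,1)$. Now (6) completes the proof. □

### 3.3 Removing the Credits

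A *stop* $i$ consists of a client $u_i$, a time $a_i\in[h(u_i),h(u_i)+1]$ and a credit $c_i\in[0,2]$. A client may have several stops.

**Lemma 5** *Suppose that $k$ sequences of stops together contain every client, and that consecutive stops satisfy $a_i-c_i+d(u_i,u_{i+1})\le a_{i+1}$. Let $c(v)$ be the total credit of the stops at $v$. Then one can find in polynomial time at most $2k+7\|c\|$ routes that cover $V$ and satisfy $0\le t_v-h(v)<3$.*

*Proof* Cut each sequence into *pieces*, ending a piece as soon as its total credit is at least 2. Visit stop $i$ at time $t_i$, defined as $a_i$ plus the credit of the earlier stops of its piece. Then $a_i\le t_i<a_i+2$, and within a piece $t_{i+1}-t_i\ge d(u_i,u_{i+1})$.

Say that a piece with last stop $i$ *precedes* a piece with first stop $j$ if $t_j-t_i>d(u_i,u_j)$. This is a strict partial order. A chain of pieces becomes a route once repeated visits are deleted. By Dilworth's theorem, it remains to bound the size of an antichain $\mathcal A$.

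Define a front by
$$g(x)=\min\{t_i+d(u_i,x): i\text{ is the last stop of a piece in }\mathcal A\},$$
and put $\eta_i=a_i-g(u_i)$. Each piece of $\mathcal A$ has $\eta>-2$ at its last stop. Since no piece of $\mathcal A$ precedes it, it has $\eta\le0$ at its first stop. Moreover, $\eta_{i+1}\ge\eta_i-c_i$ along every sequence.

Consider two pieces of $\mathcal A$ on the same sequence with at least one other piece between them. We claim that the stops between them with $|\eta|\le6$ have total credit at least 2. This is clear if all stops between them have $|\eta|\le6$. Otherwise, between the end of the first piece and the start of the second, $\eta$ falls from above $b$ to below $b-4$, where $b=-2$ or $b=6$. Take a shortest stretch on which this happens. Its interior stops have $\eta\in[b-4,b]\subseteq[-6,6]$. Its first step lowers $\eta$ by at most 2, so the interior stops have total credit at least 2. This proves the claim.

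Stops with $|\eta|\le6$ are located in $Z(g,7)$. If a sequence has $m$ pieces in $\mathcal A$, apply the claim to the first and third, the third and fifth, and so on. The sequence then has credit at least $m-2$ in $Z(g,7)$. Summing over the sequences gives $|\mathcal A|\le2k+7\|c\|$. □

*Proof of Theorem 1* Take the sequences of Lemma 4. Replace each witness $v$ by a closed walk from $v$ that traverses every edge of its component of $F$ once in each direction. A stop at $u$ on this walk receives the time $h(u)+a_v-h(v)$. If the walk continues to $u'$, the stop receives the credit $w(u,u')\le2d(u,u')\le2$. The final stop, which is at $v$, receives the credit $y_v$.

These stops satisfy the hypothesis of Lemma 5, with $c\le2\ell+y$. We obtain $\mathcal O(L)=\mathcal O(\beta K)$ routes. In the original units they satisfy $-\beta\le t_v-r_v<10\beta$. By Proposition 1, each can be replaced by $11\beta$ feasible routes. □

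## 4 A Constant Factor on Trees

**Theorem 2** *There is a polynomial time algorithm for VRP-EW that uses $\mathcal O(1)\cdot LP$ routes when $d$ is the shortest path metric of a given tree. It uses $\mathcal O(D)\cdot LP$ routes when the clients are given as points of $\mathbb R^D$ with the maximum norm.*

*Proof* We fix a list of $J$ fronts $g_1,\dots,g_J$. On a tree we choose a root $s$ and take the two fronts $\pm d(s,\cdot)$. In $\mathbb R^D$ we take the $D$ coordinate functions and their negatives.

Let $\mathcal P$ be as in Lemma 2. A subpath of a route is a *leg of type $i$* if $\lfloor t_v-g_i(v)\rfloor$ is constant on it. Partition each route of $\mathcal P$ greedily into the minimum number of legs, and fix one type for each leg.

We claim that, for every front $g$, at most 10 legs of a route $P$ meet $X(g)$. Let $u$ and $v$ be the first and last clients of $P$ in $X(g)$. At both, the visiting time minus $g$ lies in $[-1,2]$. Hence
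$$t_v-t_u\le d(u,v)+3.$$

In $\mathbb R^D$, some $i$ has $g_i(v)-g_i(u)=d(u,v)$. The nondecreasing quantity $t-g_i$ then grows by at most 3 from $u$ to $v$. So this part of $P$ can be split into at most 4 legs.

On a tree, let $z$ be the vertex of the $u$–$v$ path that is closest to $s$. The vehicle passes through $z$ at some time $t_z$. From $u$ to $z$, the quantity $t+d(s,\cdot)$ grows by $t_z-t_u-d(u,z)$. From $z$ to $v$, the quantity $t-d(s,\cdot)$ grows by $t_v-t_z-d(z,v)$. Both amounts are nonnegative and their sum is at most 3. So this part of $P$ can be split into at most 8 legs.

In either case, if more than 10 legs met this part of $P$, we could replace them by these 8 legs and two remainders. This contradicts minimality and proves the claim.

Each client $v$ now chooses a type $i$ shared by at least $M/J$ of the legs that contain it. It joins the class labelled $(i,j)$, where $j=\lfloor r_v-g_i(v)\rfloor$. The front of this class is $g_i+j$. The strands are the nonempty intersections of a leg of type $i$ with a class of type $i$.

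Since $0\le t_v-r_v\le1$, each leg yields at most two strands. Each client lies on at least $\lceil M/J\rceil$ strands, and at most $20|\mathcal P|$ strands meet any slab $X(g)$. We thus have a 1-layout of congestion at most $20J\kappa$, and Theorem 1 applies. □

## 5 A $2^{\mathcal O(\log^* OPT)}$-Approximation in General Metrics

**Theorem 3** *There is a polynomial time algorithm for VRP-EW in general symmetric metrics that uses $\mathcal O(32^{\log^*LP})\cdot LP$ routes. In particular, the integrality gap of the set-cover formulation is $\mathcal O(32^{\log^*LP})$.*

A general metric has no short list of suitable fronts, so we derive the classes from the fractional solution. There are two steps:

- We arrange points of space and time in one linear order. Every client corresponds to an interval of this order, and the routes break into blocks whose clients have nearly the same interval. Few blocks meet any one slab.
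- Every client selects a point of its interval, in such a way that the clients of a block select few different points. Clients that select the same point form a class.

Let $\mathcal P$, $M$ and $\kappa$ be as in Lemma 2, and set
$$\delta=\log^*\kappa+5,\qquad C=2^{\delta+1}.$$
With $k=\log^*\kappa$ we have $N_{k+4}\ge N_k+2k+19$, and therefore
$$104\,C^2\kappa\le2^{2k+19}N_k\le N_\delta.\tag{7}$$

### 5.1 Ordering Space and Time

A *mark* is a pair $(v,j)$ with $v\in V$ and $j\in\{-C,\dots,C\}$. It stands for the location of $v$ at time $r_v+2j$. A *ranking* numbers the marks by $1,2,\dots$, giving $(v,j)$ the rank $\varphi_v(j)$, so that
$$(r_v+2j)-(r_u+2i)>d(u,v)\quad\Longrightarrow\quad\varphi_u(i)<\varphi_v(j).\tag{8}$$
For instance, sorting the marks by time gives a ranking.

A set of clients is *coherent* if $\varphi_u(j)<\varphi_v(j+1)$ for all $u,v$ in the set and all $-C\le j<C$. By (8), single clients are coherent.

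**Lemma 6** *In polynomial time one can find a ranking, and a partition of each route of $\mathcal P$ into coherent subpaths, called blocks, such that at most $52C|\mathcal P|$ blocks meet $X(g)$ for every front $g$.*

*Proof* Start with any ranking and with blocks that are single clients. The *leader* of a block is its first client. We repeat the following step as long as some front $g$ has more than $(8C+9)|\mathcal P|$ blocks with their leader in $X(g)$.

Such a front can be found in polynomial time. Let a block with leader $u$ precede a block with leader $v$ if $r_v-r_u>d(u,v)+2$. This is a strict partial order. By Proposition 2(ii), its antichains are exactly the sets of blocks whose leaders lie in a common slab $X(g)$.

Given $g$, let $\Gamma(v,j)$ be the number $r_v+2j-g(v)$ truncated to $[-2C-3,\,2C+3]$. Sort the marks by $\Gamma$, breaking ties by their old ranks. The hypothesis of (8) implies $\Gamma(u,i)\le\Gamma(v,j)$, so the result is again a ranking.

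Fix a route $P\in\mathcal P$. The *level* of a client $v$ on $P$ is $\lfloor t_v-g(v)\rfloor$ truncated to $[-4C-4,\,4C+4]$. By Proposition 2(i), the levels split $P$ into at most $8C+9$ subpaths. We call the levels $-1,0,1,2$ *central*. Every client of $P$ in $X(g)$ has a central level.

Let $u,v$ be clients of $P$ on the same level $o$. We claim that
$$\Gamma(u,j)\le\Gamma(v,j+1)\qquad\text{for }-C\le j<C,\tag{9}$$
with strict inequality if $o$ is central. If $|o|=4C+4$, all marks of $u$ and $v$ are truncated to the same value. Otherwise, both $r_u-g(u)$ and $r_v-g(v)$ lie in $[o-1,o+1)$. Hence
$$r_u+2j-g(u)<r_v+2(j+1)-g(v),$$
which gives (9). If $o$ is central, neither side is changed by the truncation. This proves the claim.

It follows that each central level of $P$ is coherent in the new ranking. By the tie-breaking rule, so is the intersection of an old block with any other level. We take these sets as the new blocks. A new leader is either the first client of its level or an old leader outside $X(g)$. The step therefore creates at most $(8C+9)|\mathcal P|$ leaders and removes more than that many. So there are at most $nM$ steps.

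At the end, consider any front $g$ and define levels as above. The central clients of a route form a subpath, which contains the clients of that route in $X(g)$ and is contained in $X(g,3)$. All but at most one of the blocks that meet this subpath have their leader in it. Hence at most $(3(8C+9)+1)|\mathcal P|\le52C|\mathcal P|$ blocks meet $X(g)$. □

Fix this ranking and these blocks. For $0\le j\le C$, let $I_v(j)$ be the integer interval $[\varphi_v(-j),\varphi_v(j)]$. Coherence gives
$$I_u(j)\subsetneq I_v(j+1)\qquad\text{whenever }u,v\text{ share a block and }0\le j<C.\tag{10}$$

**Proposition 3** *For every rank $x$, the clients $v$ with $x\in I_v(C)$ lie in a common slab $X(g,2C)$.*

*Proof* Any two such clients have $\varphi_u(-C)\le x\le\varphi_v(C)$. By (8), $(r_u-2C)-(r_v+2C)\le d(u,v)$. Now apply Proposition 2(ii). □

### 5.2 Selecting a Point from Each Interval

We first solve an abstract form of the selection problem. A family of nondecreasing sequences of equal length is *close* if $\psi(j)\le\psi'(j+1)$ for all members $\psi,\psi'$ and all $j$ for which both sides are defined.

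**Lemma 7** *Let $k\ge0$ and $m_k=2^{k+1}-1$. There is a polynomial time rule $\mathrm{sel}_k$ that maps every nondecreasing sequence $\psi(1),\dots,\psi(m_k)$ of integers in $[0,N_k]$ to an integer in $[\psi(1),\psi(m_k)]$, and that takes at most $2\cdot4^k$ values on every close family.*

*Proof* For $k=0$, return $\psi(1)\in\{0,1\}$. For $k\ge1$, let $m=m_{k-1}$, so that $m_k=2m+1$. Consider the nested integer intervals
$$B_\psi(j)=[\psi(m+1-j),\,\psi(m+1+j)],\qquad0\le j\le m.$$
Define $\gamma(j)=\lfloor\log_2|B_\psi(j)|\rfloor$ for $1\le j\le m$. This is a nondecreasing sequence in $[0,N_{k-1}]$. Let $\lambda=\mathrm{sel}_{k-1}(\gamma)$. Since $\lambda\le\gamma(m)$, the interval $B_\psi(m)$ contains a multiple of $2^\lambda$. Among the multiples in this interval, return one closest to the centre $\psi(m+1)$, preferring the smaller in a tie.

In a close family, $B_{\psi'}(j)\subseteq B_\psi(j+1)$ for all members $\psi,\psi'$ and all $0\le j<m$. So the derived sequences $\gamma$ form a close family. By induction they produce at most $2\cdot4^{k-1}$ values $\lambda$.

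Fix one such value, and a member $\psi$ that produces it. The interval $B_\psi(1)$ contains the centres of all members. Since $\gamma(1)\le\lambda$, it contains at most two multiples of $2^\lambda$. Every member that produces $\lambda$ returns one of these, the last multiple before $B_\psi(1)$, or the first multiple after it. This leaves four possibilities for each $\lambda$. □

We could apply this rule directly to the ranks, but the ratio would then depend on $n$. To obtain a dependence on $\kappa$, we first replace the length of an interval by a nesting depth.

A *nest* is a sequence of clients $v_1,\dots,v_q$ with $I_{v_i}(C)\subseteq I_{v_{i+1}}(C-1)$ for all $i<q$. The *height* $\mathrm{ht}(I)$ of an integer interval $I$ is the largest length $q$ of a nest with $I_{v_q}(C)\subseteq I$, or $0$ if there is none. Heights are monotone under inclusion, and they can be computed as longest paths in an acyclic digraph. Appending $v$ to a nest shows that
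$$\mathrm{ht}(I_v(C))\ge\mathrm{ht}(I_v(C-1))+1.\tag{11}$$

**Lemma 8** *Every interval has height at most $N_\delta$.*

*Proof* Let $v_1,\dots,v_q$ be a nest. For $i<j$ we have $I_{v_i}(C)\subseteq I_{v_j}(C-1)$. By (10), $v_i$ and $v_j$ cannot share a block. Each client lies in $M$ blocks, so the nest meets $qM$ different blocks.

All intervals $I_{v_i}(C)$ have a common point. By Proposition 3, the nest lies in some $X(g,2C)$. By Lemma 6, at most $104C^2|\mathcal P|$ blocks meet this slab. Hence $q\le104C^2\kappa\le N_\delta$ by (7). □

**Lemma 9** *In polynomial time one can choose a rank $x(v)\in I_v(C)$ for every client $v$, so that $x$ takes at most $6\cdot4^\delta$ values on every block.*

*Proof* Note that $m_\delta=C-1$. For each client $v$, define
$$\psi_v(j)=\mathrm{ht}(I_v(j))\quad(1\le j\le C-1),\qquad\lambda_v=\mathrm{sel}_\delta(\psi_v).$$
This is well defined by Lemma 8. By (10), the sequences of the clients of a block form a close family. So $\lambda_v$ takes at most $2\cdot4^\delta$ values on a block.

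For each value $\lambda$ we place *$\lambda$-posts* on the ranks from left to right. Start with $x_0=0$, which is not a post. As long as possible, let the post $x_{i+1}$ be the least rank with $\mathrm{ht}([x_i+1,x_{i+1}])>\lambda$. By monotonicity of heights:

- every interval of ranks of height greater than $\lambda$ contains a $\lambda$-post;
- every interval of height at most $\lambda$ contains at most one $\lambda$-post.

By (11) and $\lambda_v\le\psi_v(C-1)$, the interval $I_v(C)$ contains a $\lambda_v$-post. Let $x(v)$ be a $\lambda_v$-post in $I_v(C)$ that is closest to $\varphi_v(0)$.

Fix a block, a value $\lambda$, and a client $v$ of the block with $\lambda_v=\lambda$. By (10), $I_v(1)$ contains $\varphi_u(0)$ for every client $u$ of the block. Its height is $\psi_v(1)\le\lambda$, so it contains at most one $\lambda$-post. Every client $u$ of the block with $\lambda_u=\lambda$ chooses this post, the last $\lambda$-post before $I_v(1)$, or the first one after it. This leaves three possibilities for each $\lambda$. □

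### 5.3 The Algorithm

**Algorithm 1**

1. Compute the routes $\mathcal P$ of Lemma 2, and set $\delta$ and $C$.
2. Compute the ranking and the blocks of Lemma 6.
3. Choose the ranks $x(v)$ by Lemma 9. Form one class for each chosen rank, with the front given by Proposition 3.
4. Take as strands all nonempty intersections of a block with a class.
5. Round this layout by Theorem 1.

*Proof of Theorem 3* By Proposition 3, Steps 3 and 4 produce a $2C$-layout in which every client lies on exactly $M$ strands. By Lemma 9, each block yields at most $6\cdot4^\delta=\mathcal O(C^2)$ strands. By Lemma 6, $\mathcal O(C)\,|\mathcal P|$ blocks meet any slab $X(g)$. The congestion is therefore $\mathcal O(C^3\kappa)$, and Theorem 1 returns $\mathcal O(C^5\kappa)$ feasible routes.

Finally, $C=2^{\log^*\kappa+6}$ and $\kappa\le21LP$, so $C^5=\mathcal O(32^{\log^*LP})$. Since $LP\le n$, the number of marks is polynomial, and every step runs in polynomial time. □
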